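\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ov}{\operatorname{ov}}

\title{Sharp Network Conditions for Consensus in the Wasserstein Space over Multi-Dimensional Euclidean Spaces}
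\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Wasserstein consensus problem, each agent of a network repeatedly replaces its probability measure on $\bR^d$ by a barycenter of the measures of its neighbors. Jung and Jung proved convergence for absolutely continuous measures on undirected, uniformly jointly connected networks. We extend their theorem to arbitrary measures and to directed networks, with no loss of moments, and we show that the resulting network conditions are sharp. For $d\ge2$, we determine exactly which periodic sequences of directed graphs lead to consensus for all admissible weights. The classical condition, the existence of a root, is not sufficient. A fixed graph, for example, must also have no directed cycle outside its set of roots. We further prove that consensus holds whenever any two rows of each weight matrix overlap by at least $1/3$, and that this constant is optimal. The proofs combine a reverse martingale with a transfer of averaging dynamics from the circle to smooth densities.
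\end{abstract}

\section{Introduction}
The \emph{consensus problem} asks when repeated local averaging brings all agents of a network to a common state. For states in a Euclidean space, it is a question about products of stochastic matrices \cite{DeGroot,JLM}, and several answers are classical. It suffices that some agent influences all others over time windows of bounded length, with weights bounded below \cite{Moreau}. It also suffices that the rows of the weight matrices overlap by a fixed positive amount \cite{Dobrushin}. For balanced weights, consensus is equivalent to the connectedness of the infinite flow graph \cite{TN}.

On \emph{non-Euclidean spaces} the answer depends on the geometry. Part of the linear theory survives under nonpositive curvature \cite{Grohs}. On the circle and on other compact manifolds, agents can be trapped in configurations that wind around the space \cite{Markdahl,SS,WSG}, and directed networks on spheres can have attracting rotating motions \cite{ST}.

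For \emph{probability measures}, averaging is provided by the Wasserstein barycenter of Agueh and Carlier \cite{AC}. Bishop and Doucet \cite{BD} studied the corresponding protocol on the real line, where it acts linearly on quantile functions. Cisneros-Velarde and Bullo \cite{CB} considered a randomized pairwise version in $\bR^d$. They treated special classes of measures on strongly connected graphs, and general measures on directed cycles and undirected paths. The closest work to ours is that of Jung and Jung \cite{JJ}, which relies on the Jensen inequality of Kim and Pass \cite{KP}. They assume absolutely continuous initial measures, undirected graphs that are jointly connected over windows of bounded length, and weights bounded below. They prove that the mutual $W_2$ distances tend to zero and that the agents have a common limit in $W_p$ for $p<2$. They obtain convergence in $W_2$ under a moment condition of order greater than two.

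In this paper we ask which networks lead to consensus, and we give three answers.
\begin{itemize}
\item Balanced weights reach consensus in Wasserstein space exactly when they do so in $\bR$ (Theorem \ref{thm_ergodic}). The initial measures may be singular, and moments of order $q\ge2$ give convergence in $W_q$. This contains both theorems of \cite{JJ}.
\item For periodic directed networks and $d\ge2$, we find a necessary and sufficient condition on the graphs for consensus under all admissible weights (Theorem \ref{thm_graph}). It is strictly stronger than the condition for $d=1$.
\item For arbitrary stochastic matrices, a row overlap of $1/3$ guarantees consensus, and for $d\ge2$ no smaller constant does (Theorem \ref{thm_overlap}).
\end{itemize}

The convergence results start from a reverse martingale, obtained by following a particle backward in time along optimal transport plans. It is a measure-valued version of the backward Markov chain attached to an absolute probability sequence, a classical tool of the linear theory \cite{Blackwell,BM,TN}. Our use of the length of a line of measures is in the spirit of the geodesic arguments of \cite{CB}. The counterexamples are inspired by the winding states on the circle mentioned above, which we realize by measures concentrated near regular polygons. To fit them into a given network we use a two-token instance of pebble motion on graphs \cite{KMS}.

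Section \ref{sec:pre} describes the protocol and states the three theorems. Section \ref{sec:aux} contains the facts about barycenters that we need, including the transfer from the circle. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conclusion} notes what remains open.

\section{The Consensus Protocol and Main Results}\label{sec:pre}
Let $\cP_q(\bR^d)$ be the set of probability measures on $\bR^d$ with finite moment of order $q$, equipped with the Wasserstein distance $W_q$. Given finitely many $\mu_j\in\cP_2(\bR^d)$ and weights $\lambda_j\ge0$ with sum one, a \emph{barycenter} is any minimizer over $\cP_2(\bR^d)$ of
\[
F(\nu)=\sum_j\lambda_jW_2^2(\mu_j,\nu).
\]
Barycenters exist \cite{AC}, but need not be unique.

Let $\cV=\{1,\ldots,n\}$ be the set of agents, and let the \emph{weights} $\bW(t)=[w_{ij}(t)]$, $t=0,1,\ldots$, be row-stochastic matrices. A \emph{trajectory} is a family of measures such that, for all $i$ and $t$,
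\begin{equation}\label{update}
\mu_i(t+1)\ \text{is a barycenter of }(\mu_j(t))_{j\in\cV}\text{ with weights }(w_{ij}(t))_{j\in\cV}.
\end{equation}
When there are several barycenters, any of them may be selected.

\begin{definition}
The weights \emph{reach consensus} if, for every $q\in[2,\infty)$ and every trajectory that starts in $\cP_q(\bR^d)$ at any time $t_0$, there is $\mu^*\in\cP_q(\bR^d)$ with
\[
\lim_{t\to\infty}W_q(\mu_i(t),\mu^*)=0\quad\text{for all }i\in\cV.
\]
The weights \emph{fail strongly} if there are $c>0$ and a trajectory starting at time $0$ with the following properties: all its measures have $C_c^\infty$ densities, all barycenters in \eqref{update} are unique, and at every time some two agents have supports at distance at least $c$.
\end{definition}

Strong failure gives $\max_{i,j}W_1(\mu_i(t),\mu_j(t))\ge c$ for all $t$.

For $s>t$ put $\Phi(s,t)=\bW(s-1)\cdots\bW(t)$. The weights are \emph{ergodic} if, for every $t$, all rows of $\Phi(s,t)$ converge as $s\to\infty$ to the same probability vector $\pi(t)$. In that case
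\begin{equation}\label{eq_pi}
\pi(t)=\pi(t+1)\bW(t).
\end{equation}
We call the weights \emph{balanced} if $\inf_{i,t}w_{ii}(t)>0$ and, for some $\alpha>0$,
\[
\sum_{i\in S,\,j\notin S}w_{ij}(t)\ge\alpha\sum_{i\notin S,\,j\in S}w_{ij}(t)\quad\text{for all }S\subset\cV\text{ and all }t.
\]
The \emph{infinite flow graph} joins $i\ne j$ when $\sum_t(w_{ij}(t)+w_{ji}(t))=\infty$.

We next describe directed networks. A \emph{schedule} is a sequence of directed graphs $\cG(t)$ on $\cV$, each containing all self-loops. A link $(i,j)$ means that $i$ listens to $j$. Weights are \emph{admissible} for the schedule if, for some $\delta>0$, we have $w_{ij}(t)\ge\delta$ on the links of $\cG(t)$ and $w_{ij}(t)=0$ elsewhere. Let $\cG=\bigcup_t\cG(t)$. The directed form of uniform joint connectivity is the following condition, which every periodic schedule satisfies.
\begin{itemize}
\item[(H)] There is $L$ such that, whenever $\cG$ has a directed path from $i$ to $j$, so does $\cG(t)\cup\cdots\cup\cG(t+L-1)$ for every $t$.
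\end{itemize}
A \emph{root} is an agent that can be reached from every agent by a directed path in $\cG$. If the set $\cR$ of roots is nonempty, it is a strongly connected component of $\cG$ and no link leaves it. We then call the other strongly connected components \emph{follower components}.

\begin{definition}
A follower component $S$ is a \emph{half-duplex line} if its agents can be numbered $v_1,\ldots,v_k$, $k\ge1$, so that:
\begin{itemize}
\item[(L1)] the links of $\cG$ between distinct agents of $S$ are exactly $(v_s,v_{s+1})$ and $(v_{s+1},v_s)$ for $1\le s<k$;
\item[(L2)] only $v_1$ listens to agents outside $S$;
\item[(L3)] no single graph $\cG(t)$ contains both $(v_s,v_{s+1})$ and $(v_{s+1},v_s)$.
\end{itemize}
\end{definition}

Our main results are as follows.

\begin{theorem}\label{thm_ergodic}
Let $d\ge1$.
\begin{itemize}
\item[(a)] Let the weights be ergodic and let $q\in[2,\infty)$. For every trajectory starting in $\cP_q(\bR^d)$ there is $\mu^*\in\cP_q(\bR^d)$ such that
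\begin{equation}\label{eq_weighted}
\lim_{t\to\infty}\sum_{i\in\cV}\pi_i(t)\,W_q^q(\mu_i(t),\mu^*)=0.
\end{equation}
In particular, the weights reach consensus if $\inf_{i,t}\pi_i(t)>0$.
\item[(b)] Balanced weights reach consensus if and only if their infinite flow graph is connected.
\end{itemize}
\end{theorem}

The limit \eqref{eq_weighted} does not control agents whose influence $\pi_i(t)$ vanishes. The next two theorems say when these agents follow the others.

\begin{theorem}\label{thm_graph}
Consider the condition
\begin{equation}\label{star}
\cG\text{ has a root, and every follower component is a half-duplex line.}\tag{$\star$}
\end{equation}
\begin{itemize}
\item[(a)] Let $d\ge1$. If a schedule satisfies {\rm(H)} and \eqref{star}, then all admissible weights reach consensus.
\item[(b)] Let $d\ge2$. If a periodic schedule violates \eqref{star}, then some periodic admissible weights fail strongly. If the schedule is constant, these weights can be chosen constant.
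\end{itemize}
\end{theorem}

Thus, for $d\ge2$ and periodic schedules, \eqref{star} is necessary and sufficient. For a constant schedule it says that there is a root and that every directed cycle of length at least two consists of roots.

The \emph{overlap} of a stochastic matrix is $\ov(\bW)=\min_{i,l}\sum_j\min\{w_{ij},w_{lj}\}$.

\begin{theorem}\label{thm_overlap}
If $d\ge1$ and $\ov(\bW(t))\ge1/3$ for all $t$, then the weights reach consensus. If $d\ge2$ and $0<a<1/3$, then the constant weights
\begin{equation}\label{eq_example}
\bW=\begin{pmatrix}1&0&0\\ a&1-2a&a\\ a&a&1-2a\end{pmatrix},
\end{equation}
which have overlap $a$, fail strongly.
\end{theorem}

\begin{remark}
Admissible weights on undirected graphs are balanced, with $\alpha=\delta/n$. By Theorem \ref{thm_ergodic}(b), they reach consensus if and only if the links that occur infinitely often form a connected graph. This gives Theorems 2.3 and 2.4 of \cite{JJ} without absolute continuity, without a bound on the windows, and without extra moments. The setting of \cite{JJ} is also covered by the case $\cR=\cV$ of Theorem \ref{thm_graph}(a).
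\end{remark}

\begin{remark}
For $d=1$ the quantile functions obey the linear recursion with matrices $\bW(t)$ \cite{BD}, so all ergodic weights reach consensus. A root would then suffice in Theorem \ref{thm_graph}, and any positive constant in Theorem \ref{thm_overlap}. To see the difference for $d\ge2$, take one root, an agent $v_1$ who always listens to it, and an agent $v_2$ linked only to $v_1$. If $v_1$ and $v_2$ listen to each other in alternate steps, all admissible weights reach consensus. If they do so simultaneously once per period, some admissible weights fail strongly.
\end{remark}

\section{Auxiliary results}\label{sec:aux}
We write $\|\cdot\|$ for the $L^2$ norm of a random vector and $V_2(\mu)=\int|x|^2\,d\mu$. For weights $\lambda_j$ and a tuple $\mathbf x=(x_j)$ of points, put
\[
\bar x=\sum_j\lambda_jx_j,\qquad c(\mathbf x)=\sum_j\lambda_j|x_j-\bar x|^2=\min_y\sum_j\lambda_j|x_j-y|^2.
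\]
Indices of weight zero are omitted from tuples. The first lemma is the multi-marginal description of barycenters from \cite{AC}. We include the proof because we use it for singular measures and for every minimizer.

\begin{lemma}\label{lem_coupling}
Let $\bar\mu$ be a barycenter of $(\mu_j)$ with weights $(\lambda_j)$. There are random vectors $X\sim\bar\mu$ and $X_j\sim\mu_j$ such that each pair $(X,X_j)$ is an optimal coupling, $X=\sum_j\lambda_jX_j$, and $\mathbf X=(X_j)$ minimizes $\bE c$ among all couplings of $(\mu_j)$, with value $F(\bar\mu)$. Consequently:
\begin{itemize}
\item[(i)] $\int\psi\,d\bar\mu\le\sum_j\lambda_j\int\psi\,d\mu_j$ for every convex $\psi\ge0$;
\item[(ii)] $V_2(\bar\mu)=\sum_j\lambda_jV_2(\mu_j)-F(\bar\mu)$;
\item[(iii)] for two measures, $W_2(\mu_1,\bar\mu)=\lambda_2W_2(\mu_1,\mu_2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Every coupling $\mathbf Y$ of $(\mu_j)$ satisfies $\bE c(\mathbf Y)\ge F(\operatorname{law}\bar Y)\ge F(\bar\mu)$. Glue optimal couplings $(X,X_j)$ along $X\sim\bar\mu$. Then
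\[
F(\bar\mu)=\sum_j\lambda_j\|X_j-X\|^2=\bE c(\mathbf X)+\|\bar X-X\|^2\ge F(\bar\mu)+\|\bar X-X\|^2.
\]
Hence $X=\bar X$ and $\bE c(\mathbf X)=F(\bar\mu)$. Now (i) is Jensen's inequality, and (ii) follows from $c(\mathbf x)=\sum_j\lambda_j|x_j|^2-|\bar x|^2$. Statement (iii) is trivial if a weight is zero. Otherwise $c(\mathbf x)=\lambda_1\lambda_2|x_1-x_2|^2$, so $(X_1,X_2)$ is optimal, and $X-X_1=\lambda_2(X_2-X_1)$.
\end{proof}

\begin{lemma}\label{lem_compact}
The measures of a trajectory starting in $\cP_q(\bR^d)$, $q\ge2$, form a relatively compact subset of $(\cP_q(\bR^d),W_q)$. Moreover, the property of being a barycenter is preserved when the weights converge and all the measures involved converge in $W_2$.
\end{lemma}

\begin{proof}
Let $\psi_A(x)=(|x|^q-A)_+$. By Lemma \ref{lem_coupling}(i), $\max_i\int\psi_A\,d\mu_i(t)$ is nonincreasing in $t$, so it tends to zero as $A\to\infty$, uniformly in $t$. Since $|x|^q\le2\psi_A(x)$ when $|x|^q\ge2A$, the family is tight and has uniformly integrable $q$-moments. It is therefore relatively compact \cite[Proposition 7.1.5]{AGS}. For the second statement, pass to the limit in $F(\bar\mu)\le F(\nu)$ for each fixed $\nu$.
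\end{proof}

In particular, if $\mu_i(t)\to\mu^*$ in $W_2$ along such a trajectory, then $\mu^*\in\cP_q(\bR^d)$ and the convergence holds in $W_q$.

The next two lemmas will control the agents without influence.

\begin{lemma}\label{lem_third}
Let $r>0$ and suppose that $W_2(\mu_j,\nu)\le r$ for all $j$. If the indices with $\mu_j=\nu$ have total weight $b\ge1/3$, then every barycenter $\bar\mu$ satisfies $W_2(\bar\mu,\nu)<r$.
\end{lemma}

\begin{proof}
We may assume $b<1$. Merge the indices with $\mu_j=\nu$ into one index $0$, which leaves $F$ unchanged. For the other indices of positive weight, put $p_j=\lambda_j/(1-b)$ and $r_j=W_2(\mu_j,\nu)$. All sums below run over these indices. Take the random vectors of Lemma \ref{lem_coupling}, and let $\zeta$ be the law of $Z=\sum_jp_jX_j$. Then
\[
F(\bar\mu)=\bE c(\mathbf X)=(1-b)\Big(b\|X_0-Z\|^2+\sum_jp_j\|X_j-Z\|^2\Big).
\]
We could replace $X_0$ by a vector of law $\nu$ that is optimally coupled with $Z$. By minimality, $\|X_0-Z\|$ therefore equals $D:=W_2(\nu,\zeta)$, and $W_2(\bar\mu,\nu)=\|X-X_0\|=(1-b)D$.

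Suppose that $(1-b)D\ge r$. Then $D\ge3r/2$ and $\|X_j-Z\|\ge W_2(\mu_j,\zeta)\ge D-r_j\ge r/2$. Hence
\[
r^2=\frac13\cdot\frac{9r^2}{4}+\frac{r^2}{4}\le\frac{F(\bar\mu)}{1-b}\le\frac{F(\nu)}{1-b}=\sum_jp_jr_j^2\le r^2.
\]
Equality holds throughout. Thus $D=3r/2$, $r_j=r$, $\|X_j-Z\|=r/2$, and $\nu$ is itself a barycenter. Put $M=\sum_jp_jV_2(\mu_j)$. Lemma \ref{lem_coupling}(ii) applied to $\nu$ gives $V_2(\nu)=M-r^2$, and the definition of $Z$ gives $V_2(\zeta)=M-r^2/4$.

Let $Y_j\sim\nu$ be optimally coupled with $X_j$, on an extension of the probability space. Then
\[
\|Y_j-Z\|\ge D=\|Y_j-X_j\|+\|X_j-Z\|,
\]
so $X_j$ lies on the segment from $Y_j$ to $Z$ in $L^2$. It follows that $V_2(\mu_j)\le\max\{V_2(\nu),V_2(\zeta)\}<M$ for every $j$. This contradicts the definition of $M$.
\end{proof}

\begin{lemma}\label{lem_three}
Let $\bar\nu$ be a barycenter of $\nu_-,\nu_0,\nu_+$ with weights $\lambda_-,\lambda_0,\lambda_+\ge0$. Put $p=W_2(\nu_-,\nu_0)$ and $\ell=p+W_2(\nu_0,\nu_+)$. Then
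\[
W_2(\nu_-,\bar\nu)+W_2(\bar\nu,\nu_+)\le\ell,
\]
and in the case of equality, $W_2(\nu_-,\bar\nu)=\lambda_0p+\lambda_+\ell$.
\end{lemma}

\begin{proof}
The function $Q(s)=\lambda_-s^2+\lambda_0(s-p)^2+\lambda_+(s-\ell)^2$ has the unique minimizer $s_0=\lambda_0p+\lambda_+\ell\in[0,\ell]$. Concatenate geodesics from $\nu_-$ to $\nu_0$ and from $\nu_0$ to $\nu_+$. Testing $F$ with the point of this curve at arc length $s_0$ gives $F(\bar\nu)\le Q(s_0)$.

Put $y=W_2(\nu_-,\bar\nu)$ and $y'=\ell-W_2(\bar\nu,\nu_+)$, and suppose $y'\le y$. For $s\in[y',y]$, the triangle inequality gives
\[
|s|\le W_2(\bar\nu,\nu_-),\qquad|s-p|\le W_2(\bar\nu,\nu_0),\qquad|s-\ell|\le W_2(\bar\nu,\nu_+).
\]
Indeed, the upper bounds on $s$, $s-p$, $s-\ell$ follow from $s\le y$, and the lower bounds from $s\ge y'$. Hence $Q(s)\le F(\bar\nu)\le Q(s_0)$ on all of $[y',y]$. This forces $y'=y=s_0$ and proves both assertions.
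\end{proof}

We turn to the tools for the counterexamples. For the rest of this section let $d\ge2$, and identify $\mathbb C$ with a coordinate plane of $\bR^d$. For an integer $N\ge2$ put $\omega=e^{2\pi\ii/N}$, and let $O(z)=\{\omega^kz:k\in\bZ\}$ be the regular polygon through $z$. For $\varepsilon>0$, fix a smooth probability density $\kappa_\varepsilon$ on $\bR^d$ with mean zero and support in $\{|x|\le\varepsilon\}$. Let $m_\varepsilon[z]$ be the law of $A+U$, where $A$ is uniform on $O(z)$ and $U\sim\kappa_\varepsilon$ is independent of $A$. The \emph{rotations} of a tuple $\mathbf z=(z_j)$ are the tuples $(\omega^kz_j)_j$, $k\in\bZ$.

\begin{lemma}\label{lem_polygon}
Let $0<|z_j|\le H$. Suppose that $c(\mathbf a)\ge c(\mathbf z)+\gamma$ for every $\mathbf a\in\prod_jO(z_j)$ that is not a rotation of $\mathbf z$. If $4H\varepsilon<\gamma$, then $m_\varepsilon[\bar z]$ is the unique barycenter of the measures $m_\varepsilon[z_j]$.
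\end{lemma}

\begin{proof}
Take any barycenter and the vectors of Lemma \ref{lem_coupling}. After extending the probability space, write $X_j=A_j+U_j$, where each pair $(A_j,U_j)$ has the law in the definition of $m_\varepsilon[z_j]$. Then
\[
c(\mathbf X)=c(\mathbf A)+c(\mathbf U)+2\sum_j\lambda_j\langle A_j-\bar A,U_j\rangle.
\]
Let $B$ be the event that $\mathbf A$ is not a rotation of $\mathbf z$, and define $g_j(\omega^kz_j)=\omega^k\bar z$. Outside $B$ we have $\bar A=g_j(A_j)$. Since $U_j$ is centered and independent of $A_j$,
\[
\bE\langle A_j-\bar A,U_j\rangle=\bE\langle g_j(A_j)-\bar A,U_j\rangle\ge-2H\varepsilon\,\bP(B).
\]
Therefore
\[
\bE c(\mathbf X)\ge c(\mathbf z)+(\gamma-4H\varepsilon)\bP(B)+\bE c(\mathbf U).
\]
The coupling that uses one common rotation and one common $U$ has cost $c(\mathbf z)$. By minimality, $\bP(B)=0$ and all $U_j$ coincide. Thus $X=g_j(A_j)+U_j$ for any $j$, and this vector has law $m_\varepsilon[\bar z]$.
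\end{proof}

Let $\bT=\bR/\bZ$ with distance $|x-y|_\bT$. Rotating a polygon through the angle $2\pi/N$ returns it to itself, so its rotated copies form a closed loop. The following proposition shows that this loop can carry averaging dynamics on $\bT$, provided that some agents stay fixed and influence all others.

\begin{proposition}\label{prop_transfer}
Let $\cR\subset\cV$ be nonempty, let $\bW^0(t)$ be periodic stochastic matrices, and let $K$ be odd. Suppose that points $\theta_i(t)\in(K^{-1}\bZ)/\bZ$ satisfy the following conditions.
\begin{itemize}
\item[(C1)] $\theta_i(t+1)$ is the unique minimizer on $\bT$ of $y\mapsto\sum_jw^0_{ij}(t)|y-\theta_j(t)|_\bT^2$.
\item[(C2)] For $i\in\cR$ we have $w_{ii}^0(t)=1$ and $\theta_i(t)=0$. At every time, some $\theta_i(t)$ is nonzero.
\item[(C3)] For some $M$, every row of $\bW^0(M-1)\cdots\bW^0(0)$ has a positive entry in a column belonging to $\cR$.
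\end{itemize}
Then there is $\eta>0$ such that all periodic weights with $|w_{ij}(t)-w^0_{ij}(t)|\le\eta$, and with $w_{ij}(t)=0$ for $i\in\cR$, $j\notin\cR$, fail strongly.
\end{proposition}

\begin{proof}
Represent each $\theta_i(t)$ in $[0,1)$. Since $K$ is odd, no two of these points are antipodal. Hence there are unique $k_{ij}(t)\in\{-1,0,1\}$ such that
\[
u_{ij}(t):=\theta_j(t)+k_{ij}(t)-\theta_i(t+1)\in(-\tfrac12,\tfrac12).
\]
The first-order condition in (C1) reads
\begin{equation}\label{eq_first}
\sum_jw_{ij}^0(t)u_{ij}(t)=0.
\end{equation}
Put $\varrho=N/(2\pi)$, so that $\omega=e^{\ii/\varrho}$.

\emph{Step 1: the optimal tuples.} We claim that there are $\beta>0$ and $N_0$ such that the following holds for all $i$ and $t$. If
\begin{equation}\label{eq_close}
N\ge N_0,\qquad|\lambda_j-w^0_{ij}(t)|\le\beta,\qquad|z_j-\varrho-\ii\theta_j(t)|\le\beta\quad\text{for all }j,
\end{equation}
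then the only minimizers of $c$ on $\prod_{\lambda_j>0}O(z_j)$ are the rotations of $(\omega^{k_{ij}(t)}z_j)_j$.

The row $(w^0_{ij}(t))_j$ and the points $\theta_j(t)$, $\theta_i(t+1)$ take finitely many values, so we may fix $i$ and $t$. If the claim is false, there is a sequence with $N\to\infty$, $\lambda_j\to w^0_{ij}(t)$ and $z_j-\varrho\to\ii\theta_j(t)$, together with minimizers $\mathbf a$ that are not of the stated form. The minimum of $c$ equals the minimum over $\mathbb C$ of
\[
f(\xi)=\sum_j\lambda_j\operatorname{dist}(\xi,O(z_j))^2.
\]
Since $c(\mathbf a)\ge f(\bar a)$, the mean $\bar a$ minimizes $f$, and each $a_j$ is a point of $O(z_j)$ nearest to $\bar a$.

For fixed $k$ we have $\omega^kz_j-\varrho\to\ii(\theta_j(t)+k)$. Also $|\omega^kz_j-z_j|\ge|k|/2$ for $|k|\le N/2$ and large $N$. Hence, locally uniformly in $(x,y)\in\bR^2$,
\[
f(\varrho+x+\ii y)\to x^2+\sum_jw_{ij}^0(t)|y-\theta_j(t)|_\bT^2.
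\]
The costs $c(\mathbf a)$ are bounded, and some $\lambda_j$ is at least $1/n$. Rotating $\mathbf a$ so that $a_j=z_j$ for this $j$, we make $\bar a-\varrho$ bounded. Along a subsequence it converges to a minimizer of the limit function, which by (C1) lies in $\ii(\theta_i(t+1)+\bZ)$. After one more rotation, the limit is $\ii\theta_i(t+1)$. As $|u_{ij}(t)|<1/2$, the only point of $O(z_j)$ nearest to $\bar a$ is eventually $\omega^{k_{ij}(t)}z_j$. This contradiction proves the claim. We may assume $\beta\le1/(4K)$.

\emph{Step 2: the motion of the polygons.} Define
\[
z_i(0)=\varrho+\ii\theta_i(0),\qquad z_i(t+1)=\sum_jw_{ij}(t)\,\omega^{k_{ij}(t)}z_j(t),
\]
and let $e_i(t)=|z_i(t)-\varrho-\ii\theta_i(t)|$. For $i\in\cR$ we have $z_i(t)=\varrho$ and $e_i(t)=0$. For $|k|\le1$ and $\theta\in[0,1)$, we have $\omega^k(\varrho+\ii\theta)=\varrho+\ii(\theta+k)+O(1/N)$. Together with \eqref{eq_first}, this gives
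\begin{equation}\label{eq_error}
e_i(t+1)\le\sum_{j\notin\cR}w_{ij}(t)e_j(t)+C(\eta+1/N),
\end{equation}
where $C$ depends only on $n$.

Let $\mathbf B(t)$ and $\mathbf B^0(t)$ be the restrictions of $\bW(t)$ and $\bW^0(t)$ to the indices outside $\cR$, and use the maximum row sum norm. All these matrices have norm at most one. By (C2) and (C3), $\mathbf B^0(M-1)\cdots\mathbf B^0(0)$ has norm $\sigma<1$, and we may take $M$ to be a multiple of the period of $\bW^0$. Every product of $2M$ consecutive matrices $\mathbf B^0(t)$ contains this product as a factor. For small $\eta$, every product of $2M$ consecutive matrices $\mathbf B(t)$ thus has norm at most $(1+\sigma)/2$. Iterating \eqref{eq_error}, we obtain
\[
\sup_{i,t}e_i(t)\le\frac{4MC}{1-\sigma}\,(\eta+1/N).
\]
Fix $\eta\le\beta$ and $N\ge N_0$ so that the right-hand side is at most $\beta$. We take $N$ so large that also $\varrho>\beta$ and
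\begin{equation}\label{eq_sep}
\operatorname{dist}(\varrho+\ii l/K,O(\varrho))\ge\frac{3}{4K}\quad\text{for }l=1,\ldots,K-1.
\end{equation}

\emph{Step 3: smoothing.} The periodic weights $\bW(t)$ have finitely many distinct rows, and the tuples $\mathbf z$ allowed by \eqref{eq_close} range over finitely many compact sets. By Step 1 and continuity, there is one $\gamma>0$ by which the cost of every non-minimizing tuple exceeds the minimum, for all $i$ and $t$. Choose $\varepsilon\le1/(8K)$ with $4(\varrho+2)\varepsilon<\gamma$. We apply Lemma \ref{lem_polygon} to the tuples $(\omega^{k_{ij}(t)}z_j(t))_j$, noting that $m_\varepsilon[\omega z]=m_\varepsilon[z]$. It shows that $\mu_i(t)=m_\varepsilon[z_i(t)]$ is a trajectory with unique barycenters.

The agents in $\cR$ hold $m_\varepsilon[\varrho]$. If $\theta_i(t)\ne0$, then by \eqref{eq_sep} the supports of $\mu_i(t)$ and $m_\varepsilon[\varrho]$ are at distance at least $3/(4K)-\beta-2\varepsilon\ge1/(4K)$. By (C2), there is such an $i$ at every time.
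\end{proof}

To verify (C1) we will use the following computation.

\begin{lemma}\label{lem_circle}
Let $y,u\in\bT$ and $0<a<\min\{1/2,\,1-2|u|_\bT\}$. For the points $y-u,\ y,\ y+u$ with weights $a,\ 1-2a,\ a$, the weighted sum of squared distances on $\bT$ has the unique minimizer $y$.
\end{lemma}

\begin{proof}
Let $g(h)$ be the value of this sum at $y+h$. The function $g$ is even, and for $0<h\le1/2$,
\[
g(h)-g(0)=\min\big\{h^2,\ (h-a)^2+a(1-2|u|_\bT-a)\big\}>0.\qedhere
\]
\end{proof}

\section{Proof of main results}\label{sec:proof}
The starting time plays no role in the convergence proofs, so we take it to be $0$.

\begin{proof}[Proof of Theorem \ref{thm_ergodic}]
(a) Apply Lemma \ref{lem_coupling} to the update of agent $i$ at time $t$. For $w_{ij}(t)>0$, let $\Gamma_{ij}^t(x,dy)$ be the conditional law of $X_j$ given $X=x$. This kernel carries $\mu_i(t+1)$ to $\mu_j(t)$, and
\begin{equation}\label{eq_mean}
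\sum_jw_{ij}(t)\int y\,\Gamma^t_{ij}(x,dy)=x\quad\text{for }\mu_i(t+1)\text{-almost every }x.
\end{equation}
On $\cV\times\bR^d$, define probability measures $\mathfrak m_t$ and Markov kernels $Q_t$ by
\[
\mathfrak m_t(i,dx)=\pi_i(t)\,\mu_i(t)(dx),\qquad Q_t\big((i,x),(j,dy)\big)=w_{ij}(t)\,\Gamma_{ij}^t(x,dy).
\]
By \eqref{eq_pi}, $\mathfrak m_{t+1}Q_t=\mathfrak m_t$. The Markov chains that start from $\mathfrak m_T$ at time $T$ and run down to time $0$ with these kernels therefore have consistent laws. Kolmogorov's extension theorem gives a process $(I_t,X_t)_{t\ge0}$ with $(I_t,X_t)\sim\mathfrak m_t$. With $\cF_t=\sigma(I_s,X_s:s\ge t)$, the conditional law of $(I_t,X_t)$ given $\cF_{t+1}$ is $Q_t((I_{t+1},X_{t+1}),\cdot)$.

By \eqref{eq_mean}, $\bE[X_t\mid\cF_{t+1}]=X_{t+1}$, and so $X_t=\bE[X_0\mid\cF_t]$. Since $X_0\in L^q$, the reverse martingale convergence theorem shows that $X_t$ converges in $L^q$ to a vector $X_\infty$ that is measurable with respect to $\cF_\infty=\bigcap_t\cF_t$. Let $\mu^*\in\cP_q(\bR^d)$ be its law.

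For $s>t$ we have $\bP(I_t=j\mid\cF_s)=\Phi_{I_sj}(s,t)$. By ergodicity, this tends to the constant $\pi_j(t)$ as $s\to\infty$. Hence $I_t$ is independent of $\cF_\infty$, and in particular of $X_\infty$. If $\pi_i(t)>0$, then conditionally on $I_t=i$ the pair $(X_t,X_\infty)$ is a coupling of $\mu_i(t)$ and $\mu^*$. We conclude that
\[
\sum_i\pi_i(t)W_q^q(\mu_i(t),\mu^*)\le\bE|X_t-X_\infty|^q\to0.
\]

(b) We use two results of Touri and Nedi\'c \cite[Theorem 1 and Section 5]{TN}, in whose terminology our balanced weights are ``balanced and strongly aperiodic''. First, such weights are ergodic if and only if their infinite flow graph is connected. Second, they admit probability vectors $p(t)$ with $p(t)=p(t+1)\bW(t)$ and $\inf_{i,t}p_i(t)>0$.

If the graph is connected, letting $s\to\infty$ in $p(t)=p(s)\Phi(s,t)$ gives $p(t)=\pi(t)$, and (a) yields consensus. Conversely, Dirac masses remain Dirac masses under \eqref{update}, and their locations follow the linear recursion. Consensus from every starting time thus implies ergodicity, and so the graph is connected.
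\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_graph}(a)]
By Lemma \ref{lem_compact}, it suffices to prove convergence in $W_2$.

No link leaves $\cR$, so the roots follow the protocol on their own. Fix $j\in\cR$ and $t$. Because of the self-loops, the set of $i\in\cR$ with $\Phi_{ij}(s,t)>0$ contains $j$ and is nondecreasing in $s$. By (H), it gains an element every $L$ steps until it equals $\cR$. Thus $\Phi_{ij}(t+nL,t)\ge\delta^{nL}$ for all $i,j\in\cR$. The weights restricted to $\cR$ are therefore ergodic, with $\pi_j(t)\ge\delta^{nL}$. By Theorem \ref{thm_ergodic}(a), all roots converge to a measure $\mu^*$.

Order the follower components so that each listens only to itself, to $\cR$, and to earlier components. Let $S=\{v_1,\ldots,v_k\}$ be one of them, and assume by induction that all outside agents to which it listens converge to $\mu^*$. Put
\[
\Lambda(t)=W_2(\mu^*,\mu_{v_1}(t))+\sum_{s=2}^kW_2(\mu_{v_{s-1}}(t),\mu_{v_s}(t)),\qquad\Lambda^*=\limsup_{t\to\infty}\Lambda(t)<\infty.
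\]
We must show that $\Lambda^*=0$.

Choose $t_m\to\infty$ with $\Lambda(t_m)\to\Lambda^*$. By Lemma \ref{lem_compact} and a diagonal argument, we may assume that for each $t\in\bZ$ the matrices $\bW(t_m+t)$ converge and $\mu_{v_s}(t_m+t)\to\nu_s(t)$. Merge the outside agents into one index $0$, which holds $\nu_0(t)=\mu^*$ and listens only to itself. Then $(\nu_s(t))_{0\le s\le k}$ is a trajectory, indexed by $t\in\bZ$, for stochastic matrices $\mathbf A(t)=[a_{sl}(t)]$. By (L1)--(L3), these matrices are tridiagonal, with $a_{ss}(t)\ge\delta$ and $a_{s,s+1}(t)a_{s+1,s}(t)=0$. A path from $v_k$ to a root must use every link $(v_s,v_{s-1})$ and a link from $v_1$ out of $S$. By (H), each $a_{s,s-1}(t)$ with $1\le s\le k$ is therefore at least $\delta$ at some time in any $L$ consecutive steps.

Define the arc-length coordinates
\[
P_0(t)=0,\qquad P_s(t)=\sum_{l=1}^sW_2(\nu_{l-1}(t),\nu_l(t)).
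\]
By construction, $P_k(t)\le\Lambda^*=P_k(0)$ for all $t\in\bZ$.

At a given time no two adjacent indices listen to each other, so the graph of $\mathbf A(t)$ has no directed cycles other than self-loops. We may thus perform the updates of that time one by one, with each index updating before the other indices to which it listens. In this order, each new measure is a barycenter of the measures currently held. Consider one such update. If $s=k$, Lemma \ref{lem_coupling}(iii) shows that it replaces $P_k$ by $\sum_la_{kl}(t)P_l\le P_k$. If $1\le s<k$, Lemma \ref{lem_three} shows that it does not increase $P_k$. If moreover it leaves $P_k$ unchanged, then it replaces $P_s$ by $\sum_la_{sl}(t)P_l$ and changes no other coordinate.

It follows that $P_k(t)$ is nonincreasing, and hence $P_k(t)=\Lambda^*$ for all $t\le0$. Every single update before time $0$ thus preserves $P_k$. By the choice of the order,
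\[
P(t+1)=\mathbf A(t)P(t)\quad\text{for all }t<0.
\]
Every entry in column $0$ of $\mathbf A(-1)\cdots\mathbf A(-kL)$ is at least $\delta^{kL}$. As $P_0=0$ and $P_s(-kL)\le\Lambda^*$, we get $\Lambda^*=P_k(0)\le(1-\delta^{kL})\Lambda^*$. Hence $\Lambda^*=0$.
\end{proof}

For the converse we need a combinatorial lemma. Place two labeled tokens on distinct agents of a follower component $S$, and call this a \emph{position}. Two kinds of moves are allowed. A token at $j$ may \emph{slide} to an unoccupied $i\in S$ if $(i,j)$ is a link of $\cG$. Tokens at $i$ and $j$ may \emph{swap} if some $\cG(t)$ contains both $(i,j)$ and $(j,i)$. An \emph{exit} is an agent of $S$ that listens to an agent outside $S$. There is at least one exit, since $\cR$ can be reached from $S$.

\begin{lemma}\label{lem_tokens}
Suppose that $S$ is not a half-duplex line. Then there is a set of mutually reachable positions that contains, for each of the two tokens, a position in which this token is on an exit, and a position in which its holder listens in $\cG$ to the holder of the other token.
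\end{lemma}

\begin{proof}
A single agent is a half-duplex line, so $|S|\ge2$. First ignore the labels. We can pass from the occupied set $\{x,y\}$ to $\{x,y'\}$ as follows. By strong connectivity there is a simple sliding path from $y$ to $y'$. If it avoids $x$, slide along it. Otherwise slide the token at $x$ along the rest of the path to $y'$, and then the token at $y$ to $x$. Hence all occupied sets are mutually reachable. If in some position the tokens can be exchanged by a sequence of moves, then all labeled positions are mutually reachable, and the lemma follows.

If $S$ contains a directed cycle of length at least three, two adjacent tokens on it can be exchanged by sliding around it. If there is no such cycle, every link between distinct agents of $S$ lies on a cycle of length two, and $S$ is a tree with links in both directions. If a vertex of this tree has three neighbors $x,y,z$, tokens at $x$ and $y$ can be exchanged by parking one at $z$. They can also be exchanged if a swap is available.

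In the remaining case $S$ is a path $v_1,\ldots,v_k$ that satisfies (L1) and (L3). Then (L2) fails for both numberings, so there is an exit other than $v_k$ and an exit other than $v_1$. The positions $(v_r,v_s)$ with $r<s$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_graph}(b)]
If there is no root, then $\cG$ has two strongly connected components that no link leaves. Give all agents translates of one $C_c^\infty$ density, using a single translate on each of these two components and choosing these two with disjoint supports. The unique barycenter of translates is again a translate, and the two components never change. So all admissible weights fail strongly.

Assume now that $\cR\ne\varnothing$ and that a follower component $S$ is not a half-duplex line. It suffices to construct $\bW^0(t)$, supported on the links of $\cG(t)$, and points $\theta_i(t)$ as in Proposition \ref{prop_transfer}. Indeed, let $\widehat\bW(t)$ give equal weights to all neighbors in $\cG(t)$. For small $\eta>0$, the weights $(1-\eta)\bW^0(t)+\eta\widehat\bW(t)$ are then periodic and admissible, and they fail strongly.

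For each $v\notin\cR$, choose a \emph{parent}, that is, an agent to which $v$ listens in $\cG$ and which is one step closer to $\cR$. We say that $i$ \emph{copies} $j$ at time $t$ if $w^0_{ij}(t)=1$. Roots always copy themselves and have the value $\theta=0$.

\emph{Constant schedules.} The component $S$ contains a cycle $c_1,\ldots,c_m$ with $m\ge2$, with links $(c_s,c_{s-1})$ for $2\le s\le m$ and $(c_1,c_m)$. Number it so that $c_1$ is closest to $\cR$. The chain of parents of $c_1$ then reaches $\cR$ without returning to the cycle. Put $K=2^m-1$ and $a=1/(2K)$, and define a constant matrix $\bW^0$ as follows. Agent $c_1$ gives weight $a$ to its parent, $a$ to itself, and $1-2a$ to $c_m$. For $s\ge2$, agent $c_s$ copies $c_{s-1}$. Every other agent outside $\cR$ copies its parent. Every agent reaches $\cR$ along positive entries, so (C3) holds.

For $t\in\bZ$ let $x(t)=2^{r}/K\in\bT$, where $r\in\{0,\ldots,m-1\}$ is congruent to $-t$ modulo $m$. Then
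\[
x(t)\ne0,\qquad x(t+m)=x(t),\qquad x(t)=2x(t+1)\quad\text{in }\bT.
\]
Set $\theta_{c_s}(t)=x(t-s+1)$. For every other $v\notin\cR$, let $\theta_v(t)$ be the value of its parent at time $t-1$, by induction on the distance to $\cR$. Condition (C2) is clear, and so is (C1) for all agents except $c_1$. With $y=x(t+1)$, agent $c_1$ sees the value $0$ at its parent, $y$ at $c_m$, and $2y$ at itself. Since $1-2|y|_\bT\ge1/K>a$, Lemma \ref{lem_circle} with $u=y$ shows that the unique minimizer is $y=\theta_{c_1}(t+1)$.

\emph{Periodic schedules.} We build $\bW^0(t)$ from three operations: one agent copies another, two agents copy each other simultaneously, or one agent \emph{averages} with another by giving weight $1/2$ to it and to itself. Each operation is allotted one period of the schedule. It is performed at a time of that period when the required links are present, and all other rows of $\bW^0$ during the period are rows of the identity matrix. Slides and swaps are realized by the first two operations, and the value of a token's holder travels with the token.

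Start in one of the positions given by Lemma \ref{lem_tokens}. Give the tokens the values $2/5$ and $3/5$, and give all other agents the value $0$. In a \emph{sweep}, each agent that is neither a root nor a token holder copies its parent, in order of increasing distance to $\cR$. We repeat the following round forever.
\begin{enumerate}
\item Perform a sweep.
\item Move to a position with the first token on an exit, and let its holder average with an agent outside $S$. Then move to a position in which its holder listens to the holder of the second token, and let it average with that agent.
\item Do the same with the roles of the tokens exchanged.
\item Return to the starting position and perform a sweep.
\end{enumerate}

Let $\mathcal U$ be the set of agents outside $S$ that can be reached from $S$. No link leaves $\mathcal U$, so its agents always have the value $0$. In step 2 the value of the first token therefore changes as $2/5\to1/5\to2/5$, and in step 3 that of the second changes as $3/5\to4/5\to3/5$. Each of these averages involves two points at distance $2/5<1/2$, for which the midpoint of the shorter arc is the unique minimizer. Thus (C1) and (C2) hold with $K=5$.

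Call an agent \emph{informed} at time $t$ if its row of $\bW^0(t-1)\cdots\bW^0(0)$ has a positive entry in a column belonging to $\cR$. After step 1, the agents of $\mathcal U$ are informed and remain so. Once a token has been averaged with an agent of $\mathcal U$, all its later holders are informed. In the last sweep of the round, every copying agent copies a root, a token holder, or an agent that has already copied in this sweep. All agents are thus informed after one round, which is (C3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_overlap}]
A stochastic matrix $\bW$ does not increase the maximum of a vector or decrease its minimum, and it multiplies their difference by at most $1-\ov(\bW)$ \cite{Dobrushin}. So the weights are ergodic. Let $\mu^*$ be given by Theorem \ref{thm_ergodic}(a) with $q=2$, and put
\[
r=\limsup_{t\to\infty}\max_iW_2(\mu_i(t),\mu^*).
\]
By Lemma \ref{lem_compact}, $r$ is finite, and there are an agent $i$ and times $t_m\to\infty$ such that
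\[
\mu_j(t_m)\to\nu_j,\quad\mu_i(t_m+1)\to\bar\nu,\quad\bW(t_m)\to\widetilde\bW,\quad\pi(t_m)\to p,\quad\pi(t_m+1)\to p',
\]
with $W_2(\bar\nu,\mu^*)=r$. The measure $\bar\nu$ is a barycenter of $(\nu_j)$ with weights $(\widetilde w_{ij})_j$, and $W_2(\nu_j,\mu^*)\le r$ for all $j$. By \eqref{eq_weighted}, $\nu_j=\mu^*$ whenever $p_j>0$.

Choose $l$ with $p'_l>0$. Since $p=p'\widetilde\bW$, row $l$ of $\widetilde\bW$ is supported on $\{j:p_j>0\}$. Hence
\[
\sum_{j:\,\nu_j=\mu^*}\widetilde w_{ij}\ge\sum_j\min\{\widetilde w_{ij},\widetilde w_{lj}\}\ge\frac13.
\]
If $r>0$, Lemma \ref{lem_third} gives $W_2(\bar\nu,\mu^*)<r$, a contradiction. So $r=0$, and Lemma \ref{lem_compact} gives convergence in $W_q$ for data in $\cP_q(\bR^d)$.

For the matrix \eqref{eq_example}, take $\cR=\{1\}$, $K=3$, $\bW^0=\bW$, and the constant values $(\theta_1,\theta_2,\theta_3)=(0,1/3,2/3)$. Conditions (C2) and (C3) are clear. Condition (C1) follows from Lemma \ref{lem_circle} with $u=1/3$, because $a<1/3$. By Proposition \ref{prop_transfer}, these weights fail strongly.
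\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under ergodic weights, agents whose influence stays bounded below converge to a common measure, in every dimension and for all initial data with finite second moments. The geometry of dimensions $d\ge2$ affects only the remaining agents, who can sustain a configuration that winds around a loop of measures. Condition \eqref{star} and the overlap $1/3$ are the exact limits of this phenomenon, in terms of periodic graphs and of row overlap respectively. We have not characterized the individual weight sequences that reach consensus when both conditions fail, nor proved a converse for general aperiodic schedules.

\end{document}
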